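# A Short Proof of the Universality of Isotonic Distributional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic distributional regression (IDR) fits stochastically ordered distributions to data with partially ordered covariates. By the universality theorem of Henzi, Ziegel and Gneiting, a single fit is threshold calibrated and optimal for large classes of scoring rules for distributions, quantiles and event probabilities. We prove this theorem, together with existence and uniqueness, from the first-order condition for a Euclidean projection. The proof uses no min–max formula, no theory of isotonic quantile regression and no integral representation theorem, and it needs no continuity of the scores. An example shows that the quantile statement must be restricted when scores take infinite values. The same first-order condition gives a short proof of uniform consistency, under a weaker assumption on antichains.

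## 1 Introduction

A regression estimate usually depends on the loss used to fit it. Isotonic regression is a notable exception, since the least squares solution also minimizes every Bregman loss (Barlow et al., 1972, Theorem 1.10). Henzi et al. (2021) extended this property to the estimation of entire conditional distributions. Their method, isotonic distributional regression (IDR), has since been used to decompose forecast scores (Arnold et al., 2024) and adapted to censored outcomes (Bladt et al., 2026).

The original proof of universality solves two isotonic problems, one for threshold probabilities and one for quantiles, by the general theory of Jordan et al. (2022). Min–max formulas show that each family of solutions assembles into distributions, and uniqueness identifies the two results. The representation theorems of Schervish (1989) and Ehm et al. (2016) then lead to general scores, and a theorem of Lee (1983) gives calibration. Arnold and Ziegel (2025) prove a more general population version. They construct the fit by projection, as we do, but for universality they develop a theory of conditional functionals given σ-lattices, again building on Jordan et al. (2022). For total orders, Mösching and Dümbgen (2020) relate the probability and quantile fits through min–max formulas.

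We solve only the least squares problem for the threshold indicators. One chain of inequalities shows that its solution minimizes every proper score for a binary event, and all optimality claims in the universality theorem reduce to this one. Indeed, an elementary quantile score is itself a proper score for a binary event. Moreover, on the finitely many points that enter a comparison of two fits, any real-valued proper quantile score is a finite sum of multiples of elementary ones, up to a term that depends on the outcome alone.

Each of these steps has precedents. The projection properties are classical (Brunk, 1965; Barlow et al., 1972). The chain of inequalities is the argument of Barlow et al. (1972) for Bregman losses, written directly in terms of propriety. In this form it is the outcome indistinguishability argument of Gopalan et al. (2023), a version of which Hu et al. (2024) apply to totally ordered covariates; see also Brümmer and du Preez (2013). The link between the two kinds of elementary score is found in Ehm et al. (2016) and Ben Bouallègue et al. (2018). The finite sum is a discrete form of Thomson's (1979) characterization of quantile scores, on which see also Schervish et al. (2012) and Grant and Gneiting (2013). Our contribution is to show that these facts, each proved below in a few lines, suffice for the whole theorem.

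Section 2 states the results and Section 3 compares the proofs. Appendix A proves existence, uniqueness and universality. Appendix B proves consistency, and cites only Hoeffding's inequality.

## 2 Isotonic distributional regression

We fix covariates $x_1,\dots,x_n$ in a set with a partial order $\preceq$ (a preorder would do), and responses $y_1,\dots,y_n$ in an interval $I\subseteq\mathbb R$. Distributions are identified with their cumulative distribution functions (CDFs) on $\mathbb R$, and $\delta_t$ is the point mass at $t$. Monotonicity is meant in the weak sense. Inequalities between vectors, and scalar functions of vectors, are read componentwise.

### 2.1 Preliminaries

Let $\mathcal P$ be a class of distributions on $I$ that includes all finitely supported ones. For $\alpha\in(0,1)$, the lower quantile $F^{-1}(\alpha)=\inf\{z:F(z)\ge\alpha\}$ satisfies

$$F^{-1}(\alpha)\le z\iff F(z)\ge\alpha. \tag{1}$$

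A scoring rule $\mathrm S$ is *proper* if $\int \mathrm S(F,y)\,dF(y)\le\int \mathrm S(G,y)\,dF(y)$ for all $F,G\in\mathcal P$. We use the continuous ranked probability score,

$$\mathrm{CRPS}(F,y)=\int_{\mathbb R}\bigl(F(z)-\mathbf 1\{y\le z\}\bigr)^2\,dz,$$

and, for $\alpha,c\in(0,1)$ and $z\in\mathbb R$, the elementary quantile and probability scores

$$\begin{aligned}
\mathrm S^Q_{\alpha,z}(F,y)&=(1-\alpha)\,\mathbf 1\{y\le z<F^{-1}(\alpha)\}+\alpha\,\mathbf 1\{F^{-1}(\alpha)\le z<y\},\\
\mathrm S^P_{z,c}(F,y)&=(1-c)\,\mathbf 1\{y\le z,\ F(z)<c\}+c\,\mathbf 1\{y>z,\ F(z)\ge c\}.
\end{aligned}$$

By (1), these are the same family of functions:

$$\mathrm S^Q_{\alpha,z}=\mathrm S^P_{z,\alpha}. \tag{2}$$

A *binary score* is a function $\mathrm s$ on $[0,1]\times\{0,1\}$ with real values, except that $\mathrm s(0,1)$ and $\mathrm s(1,0)$ may be $+\infty$. With $0\cdot\infty=0$, we write

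$$\mathrm s(t,r)=(1-r)\,\mathrm s(t,0)+r\,\mathrm s(t,1)$$

for the expected score of the forecast $t$ under success probability $r$. The score is *proper* if

$$\mathrm s(r,r)\le \mathrm s(t,r),\qquad r,t\in[0,1]. \tag{3}$$

### 2.2 Existence, uniqueness and universality

The order on the covariates enters only through the closed convex cone

$$K=\{v\in\mathbb R^n: v_i\ge v_j\text{ whenever }x_i\preceq x_j\}.$$

Let $\Pi$ be the Euclidean projection onto $K$, and put $b(z)=(\mathbf 1\{y_i\le z\})_{i=1}^n$. A tuple $\mathbf F=(F_1,\dots,F_n)\in\mathcal P^n$ is *isotonic* if $\mathbf F(z)\in K$ for all $z$, that is, if it increases with the covariate in the usual stochastic order. A vector $\theta\in I^n$ is *isotonic* if $-\theta\in K$.

**Definition 2.1** (S-based regression). An *$\mathrm S$-based isotonic regression* is an isotonic tuple that minimizes $\sum_i\mathrm S(F_i,y_i)$ among all isotonic tuples.

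The next two results correspond to Theorems 2.1 and 2.2 of Henzi et al. (2021). They are proved in Appendix A.

**Theorem 2.1** (existence and uniqueness). *There is exactly one CRPS-based isotonic regression $\hat{\mathbf F}$. It is given by $\hat{\mathbf F}(z)=\Pi b(z)$, and each $\hat F_i$ is supported on $\{y_1,\dots,y_n\}$.*

The tuple $\hat{\mathbf F}$ is the IDR solution. *Threshold calibration* with respect to the empirical distribution means that, for every $z$ and every value $t$ among the $\hat F_i(z)$, a proportion $t$ of the indices with $\hat F_i(z)=t$ have $y_i\le z$.

**Theorem 2.2** (universality). *The tuple $\hat{\mathbf F}$ is threshold calibrated, and the following hold.*

*i) It is an $\mathrm S$-based isotonic regression whenever*

$$\mathrm S=\int \mathrm S^Q_{\alpha,z}\,dH(\alpha,z)\qquad\text{or}\qquad \mathrm S=\int \mathrm S^P_{z,c}\,dM(z,c)$$

*for a Borel measure $H$ on $(0,1)\times\mathbb R$ or $M$ on $\mathbb R\times(0,1)$.*

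*ii) Let $\alpha\in(0,1)$, and let $\mathrm s_\alpha:I\times I\to\mathbb R$ be such that $(F,y)\mapsto \mathrm s_\alpha(F^{-1}(\alpha),y)$ is proper. Then $(\hat F_i^{-1}(\alpha))_{i=1}^n$ minimizes $\sum_i\mathrm s_\alpha(\theta_i,y_i)$ over isotonic $\theta\in I^n$. The same holds for every score, possibly infinite, of the form*

$$\mathrm s_\alpha(q,y)=\int \mathrm S^Q_{\alpha,z}(\delta_q,y)\,dh(z) \tag{4}$$

*with a Borel measure $h$ on $\mathbb R$.*

*iii) For every $z\in\mathbb R$ and every proper binary score $\mathrm s$, the vector $\hat{\mathbf F}(z)$ minimizes $\sum_i\mathrm s(\eta_i,\mathbf 1\{y_i\le z\})$ over $\eta\in K\cap[0,1]^n$.*

The original statement also assumes local finiteness in i) and one-sided continuity in ii) and iii). We need neither.

Two points about infinite scores deserve mention. In iii), the source prints the exceptional values as $-\infty$. This value is incompatible with (3) at $r=1/2$, so we allow $+\infty$, as taken by the logarithmic score. In ii), the source admits extended real-valued scores that are proper and left-continuous in both arguments, while its proof treats those of the form (4). The following example shows that the claim is false for the larger class.

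**Example 2.1.** Let $I=\mathbb R$ and $B=(0,1]$. Set $\mathrm s_\alpha(q,y)=0$ if $\mathbf 1_B(q)=\mathbf 1_B(y)$, and $\mathrm s_\alpha(q,y)=\infty$ otherwise. This function is left-continuous in both arguments. It is also proper. If $F$ gives $B$ a probability strictly between 0 and 1, then all forecasts have infinite expected score. Otherwise $F^{-1}(\alpha)$ lies in whichever of $B$ and its complement has probability 1, and has expected score 0.

Now take $x_1\prec x_2$ and $(y_1,y_2)=(2,1)$. Then $\hat F_1=\hat F_2=(\delta_1+\delta_2)/2$. The two fitted quantiles coincide, so their total score is infinite. The isotonic vector $\theta=(0,1)$ has total score 0.

### 2.3 Consistency

Give $[0,1]^d$ the componentwise order. For each $n$, let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $[0,1]^d\times\mathbb R$. The law of the covariates may depend on $n$, but the conditional CDF $F_x$ of $Y_i$ given $X_i=x$ does not. Put $S_n=\{X_1,\dots,X_n\}$, and let $w_n$ be the largest size of an antichain in $S_n$, that is, of a subset of pairwise incomparable points.

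Extend the IDR solution to all $x$ by any values $\hat F_x(z)$ that respect the order:

$$\hat F_x(z)\le\hat F_i(z)\ \text{ if }X_i\preceq x,\qquad \hat F_x(z)\ge\hat F_i(z)\ \text{ if }X_i\succeq x. \tag{5}$$

**Theorem 2.3** (uniform consistency). *Suppose that*

*(i) for each non-degenerate rectangle $J\subseteq[0,1]^d$ there is $c_J>0$ with $\mathbb P(\#(S_n\cap J)\ge c_Jn)\to1$;*

*(ii) $w_n/n\to0$ in probability;*

*(iii) $x\mapsto F_x(z)$ is decreasing for every $z$;*

*(iv) $\sup\{|F_x(z)-F_{x'}(z)|:\|x-x'\|_\infty\le r,\ z\in\mathbb R\}\to0$ as $r\downarrow0$.*

*Then, for all $\epsilon,\delta>0$,*

$$\mathbb P\Bigl(\sup_{x\in[\delta,1-\delta]^d,\ z\in\mathbb R}|\hat F_x(z)-F_x(z)|>\epsilon\Bigr)\to0.$$

This contains Theorem 2.3 of Henzi et al. (2021), who require in place of (ii) that $\mathbb P(w_n\le n^\gamma)\to1$ for some $\gamma\in(0,1)$. The proof in Appendix B starts from the usual basic inequality for least squares. Madrid Padilla et al. (2025) also use the projection form of IDR, and obtain mean squared error rates, uniform in the threshold, under a total order.

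## 3 Discussion

The table lists what replaces each tool in the original proofs.

| Claim | Henzi et al. (2021) | Present proof |
|---|---|---|
| The fit consists of CDFs | Min–max formula | First-order condition at $\min(p,p')$ and $\max(p,p')$ |
| Calibration | Partition theorem of Lee | First-order condition at $p\pm\varepsilon g(p)$ |
| Binary scores | Jordan et al. and Schervish's representation | The chain (7) |
| Elementary quantile scores | A second fit from Jordan et al., shown to consist of quantile functions and identified with the first | The identity (2) |
| General quantile scores | Representation of Ehm et al. | Three-point distributions and a finite sum |
| Consistency | Min–max formula and an exponential inequality for empirical CDFs | First-order condition at the true CDFs and Hoeffding's inequality |

The representation theorems can be avoided because a comparison of two fits involves only finitely many forecast values. For the same reason, continuity of the scores plays no role. The longer arguments do give further information, such as explicit min–max formulas and a description of all optimal quantile fits, which we have not sought.

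## Appendix A. Proofs for Section 2.2

For $b\in\mathbb R^n$, the projection $p=\Pi b$ satisfies the first-order condition

$$\langle p-b,\ v-p\rangle\ge0,\qquad v\in K, \tag{6}$$

because $\|p+t(v-p)-b\|^2$ is minimal over $t\in[0,1]$ at $t=0$.

**Lemma A.1.** *Let $p=\Pi b$ and $p'=\Pi b'$. Then*

*(a) $\langle p-b,v\rangle\ge0$ for all $v\in K$;*

*(b) $\langle p-b,g(p)\rangle=0$ for every real-valued function $g$;*

*(c) $b\le b'$ implies $p\le p'$.*

*Proof.* For (a), insert $p+v$ in (6).

For (b), insert $p\pm\varepsilon g(p)$. Both vectors lie in $K$ for small $\varepsilon>0$, since equal coordinates of $p$ remain equal and strict inequalities persist.

For (c), put $u=\max(p-p',0)$. Both $p-u=\min(p,p')$ and $p'+u=\max(p,p')$ lie in $K$, so (6) gives $\langle p-b,u\rangle\le0\le\langle p'-b',u\rangle$. Hence $\|u\|^2=\langle p-p',u\rangle\le\langle b-b',u\rangle\le0$. ∎

*Proof of Theorem 2.1.* Define $\hat{\mathbf F}(z)=\Pi b(z)$. The map $z\mapsto b(z)$ is an increasing, right-continuous step function with jumps only at the responses. It runs from $(0,\dots,0)$ to $(1,\dots,1)$, and $\Pi$ fixes both vectors. By Lemma A.1(c), each $\hat F_i$ is therefore a CDF supported on $\{y_1,\dots,y_n\}$. The tuple is isotonic by construction.

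For any isotonic $\mathbf F$, (6) gives

$$\|\mathbf F(z)-b(z)\|^2\ \ge\ \|\hat{\mathbf F}(z)-b(z)\|^2+\|\mathbf F(z)-\hat{\mathbf F}(z)\|^2.$$

The first two squared norms integrate over $z$ to the total CRPS of $\mathbf F$ and of $\hat{\mathbf F}$, and the latter is finite. So $\hat{\mathbf F}$ is a minimizer. Any minimizer agrees with it almost everywhere, and hence everywhere by right-continuity. ∎

*Proof of Theorem 2.2.* Fix $z$, and write $b=b(z)$ and $p=\hat{\mathbf F}(z)$. Threshold calibration is Lemma A.1(b) with $g=\mathbf 1_{\{t\}}$.

**Part iii).** Let $\eta\in K\cap[0,1]^n$, and suppose first that $\mathrm s$ is real-valued. Put $g(t)=\mathrm s(t,0)-\mathrm s(t,1)$, so that

$$\mathrm s(t,b_i)-\mathrm s(t,p_i)=(p_i-b_i)\,g(t).$$

Adding (3) to the same inequality with $r$ and $t$ exchanged gives $(t-r)(g(t)-g(r))\ge0$. Thus $g$ is increasing, and $g(\eta)\in K$. By Lemma A.1(a), propriety and Lemma A.1(b), in this order,

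$$\sum_i\mathrm s(\eta_i,b_i)\ \ge\ \sum_i\mathrm s(\eta_i,p_i)\ \ge\ \sum_i\mathrm s(p_i,p_i)\ =\ \sum_i\mathrm s(p_i,b_i). \tag{7}$$

This argument uses (3) only for $r$ and $t$ among the coordinates of $\eta$ and $p$. If $\mathrm s(0,1)$ or $\mathrm s(1,0)$ is infinite, these finitely many inequalities remain true when the infinite values are replaced by a large enough number $N$, because their left sides are finite and unchanged. Apply (7) to the modified score and let $N\to\infty$.

**Part i).** We have $\mathrm S^P_{z,c}(F,y)=\mathrm e_c(F(z),\mathbf 1\{y\le z\})$ for the binary score

$$\mathrm e_c(t,r)=(1-c)\,r+(c-r)\,\mathbf 1\{t\ge c\}.$$

This expression is minimal at $t=r$, so $\mathrm e_c$ is proper. By part iii), every isotonic $\mathbf F$ satisfies

$$\sum_i\mathrm S^P_{z,c}(\hat F_i,y_i)\le\sum_i\mathrm S^P_{z,c}(F_i,y_i)\qquad\text{for all }z,c.$$

By (2), the same holds for $\mathrm S^Q_{\alpha,z}$. All terms are nonnegative and Borel measurable in the parameters, so we may integrate against $M$ or $H$.

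**Part ii).** The vector $(\hat F_i^{-1}(\alpha))_i$ is isotonic by (1). Let $\theta\in I^n$ be isotonic, so that $(\delta_{\theta_1},\dots,\delta_{\theta_n})$ is an isotonic tuple. For a score of the form (4), the claim is part i) applied to this tuple.

Now let $\mathrm s_\alpha$ be real-valued and proper. Fix $q<q'$ in $I$ and put $\Delta(y)=\mathrm s_\alpha(q',y)-\mathrm s_\alpha(q,y)$. Take $u\le q$ and $v\ge q'$ in $I$. For $t\in[u,v]$ and $\varepsilon\in(0,1)$, the distribution

$$G_t=(1-\varepsilon)\bigl(\alpha\delta_u+(1-\alpha)\delta_v\bigr)+\varepsilon\delta_t$$

has $G_t(t-)<\alpha<G_t(t)$, so $G_t^{-1}(\alpha)=t$. Propriety gives $\int\Delta\,dG_q\ge0\ge\int\Delta\,dG_{q'}$. Letting $\varepsilon\downarrow0$, we obtain

$$\alpha\Delta(u)+(1-\alpha)\Delta(v)=0.$$

Put $\lambda=\Delta(q)/(1-\alpha)$, which is nonnegative by propriety at $\delta_q$. The choice $u=q$ gives $\Delta(v)=-\alpha\lambda$ for all $v\ge q'$. The choice $v=q'$ then gives $\Delta(u)=(1-\alpha)\lambda$ for all $u\le q$. Hence

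$$\Delta(y)=\lambda\bigl(\mathbf 1\{y\le q\}-\alpha\bigr),\qquad y\in I\setminus(q,q'). \tag{8}$$

Let $T=\{t_1<\dots<t_m\}$ be the set of all $y_i$ and $\theta_i$. By Theorem 2.1, it contains each $\hat F_i^{-1}(\alpha)$. Let $\lambda_k$ be the constant in (8) for the pair $t_k<t_{k+1}$. Then

$$\mathrm s_\alpha(q,y)-\mathrm s_\alpha(y,y)=\sum_{k=1}^{m-1}\lambda_k\,\mathrm S^Q_{\alpha,t_k}(\delta_q,y),\qquad q,y\in T.$$

Indeed, both sides vanish at $q=y$, and both change by $\lambda_k(\mathbf 1\{y\le t_k\}-\alpha)$ when $q$ moves from $t_k$ to $t_{k+1}$. The right side has the form (4), and the term $\mathrm s_\alpha(y,y)$ does not depend on the forecast. The claim follows. ∎

## Appendix B. Proofs for Section 2.3

Let $K$ and $b(z)$ be defined from the random sample, and put $f(z)=(F_{X_i}(z))_{i=1}^n$. Call $L\subseteq\{1,\dots,n\}$ a *lower set* if $\mathbf 1_L\in K$, and define

$$R_L(z)=\langle b(z)-f(z),\mathbf 1_L\rangle,\qquad D_n=\max_{L\text{ lower}}\ \sup_{z\in\mathbb R}|R_L(z)|.$$

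We use the inequality of Hoeffding (1963): a sum of at most $n$ independent $[0,1]$-valued variables deviates from its mean by more than $\tau n$ with probability at most $2e^{-2\tau^2n}$, for every $\tau>0$.

**Lemma B.1.** *Under assumption (ii), $D_n/n\to0$ in probability.*

*Proof.* Condition on the covariates and put $\rho=w_n/n\in(0,1]$. A lower set is determined by its maximal covariate values, which form an antichain. The number of lower sets is therefore at most

$$\sum_{k=0}^{w_n}\binom nk\le\rho^{-w_n}(1+\rho)^n\le\exp\bigl(n\rho\log(e/\rho)\bigr).$$

Let $\Gamma(z)=\sum_iF_{X_i}(z)$ and $z_k=\inf\{z:\Gamma(z)\ge k\}$ for $0<k<n$. Set $z_0=-\infty$ and $z_n=\infty$, where the limits of $R_L$ vanish. Since $\Gamma(z_{k+1}-)-\Gamma(z_k)\le1$, the monotonicity of $b$ and $f$ gives

$$R_L(z_k)-1\le R_L(z)\le R_L(z_{k+1}-)+1,\qquad z_k\le z<z_{k+1}.$$

Each $R_L(z_k)$ and $R_L(z_k-)$ is a centered sum of conditionally independent indicators. Hoeffding's inequality and a union bound yield

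$$\mathbb P(D_n>\tau n+1\mid X_1,\dots,X_n)\le4n\exp\bigl(n\rho\log(e/\rho)-2\tau^2n\bigr).$$

By (ii), the right side is at most $4ne^{-\tau^2n}$ with probability tending to one. As $\tau>0$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 2.3.* For any $z$, write $p=\hat{\mathbf F}(z)$, $b=b(z)$ and $f=f(z)$. Every $v\in K\cap[0,1]^n$ is an average of indicators of lower sets, namely $v=\int_0^1\mathbf 1\{v\ge c\}\,dc$, so $|\langle b-f,v\rangle|\le D_n$. This applies to $p$ and, by (iii), to $f$. Inserting $f$ in (6) gives

$$\|p-f\|^2\le\langle b-f,\ p-f\rangle\le2D_n. \tag{9}$$

By (iv), choose $r\in(0,\delta]$ such that $|F_x(z)-F_{x'}(z)|\le\epsilon/2$ for all $z$ whenever $\|x-x'\|_\infty\le r$. Divide $[0,1]^d$ into a finite grid of equal cubes of side at most $r/2$. By (i), there is $\kappa>0$ such that, with probability tending to one, every grid cube contains at least $\kappa n$ covariates. On this event, so does every axis-parallel cube of side $r$ in $[0,1]^d$.

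Suppose that this event occurs and that $\hat F_x(z)>F_x(z)+\epsilon$ for some $x\in[\delta,1-\delta]^d$ and some $z$. For each $X_i$ in the cube of side $r$ with upper corner $x$, (5) gives

$$p_i\ge\hat F_x(z)>F_x(z)+\epsilon\ge f_i+\epsilon/2.$$

If instead $\hat F_x(z)<F_x(z)-\epsilon$, the cube with lower corner $x$ gives $p_i<f_i-\epsilon/2$ in the same way. In either case, (9) implies $D_n/n\ge\kappa\epsilon^2/8$. By Lemma B.1, the probability of this tends to zero. ∎
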